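\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}

\title[Central limit theorem for the 1-Wasserstein distance]{Stochastic boundedness implies the central limit theorem for the 1-Wasserstein distance on every Polish space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Limit distributions for the empirical 1-Wasserstein distance are known when the distance has a closed form, or under entropy and summability conditions. For the Sliced 1-Wasserstein distance, Xu and Huang showed that stochastic boundedness at the scale $\sqrt n$ already forces the central limit theorem. We prove this implication for the 1-Wasserstein distance itself, on every Polish metric space: if $\sqrt n\,W_1(\mu_n,\mu)$ is stochastically bounded along some subsequence, then the 1-Lipschitz functions form a $\mu$-Donsker class. Hence, for every probability measure, $\sqrt n\,W_1(\mu_n,\mu)$ either converges in distribution to the supremum of a tight Gaussian process or tends to infinity in probability. We then determine the effect of slicing. The dichotomy survives averaging over $k$-dimensional projections of $\R^d$, for every $k$. For the maximum over these projections, stochastic boundedness implies the Donsker property for all measures if and only if $k=1$ or $k=d$. As an application, the bootstrap two-sample test based on $W_1$ is valid whenever the empirical measures converge at the parametric rate.
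\end{abstract}

\maketitle

\section{Introduction}
The 1-Wasserstein distance compares probability measures through the geometry of the space that carries them, and it is used as a test statistic on spaces of many kinds. To calibrate such a test one needs the limit distribution of $\sqrt n\,W_1(\mu_n,\mu)$, where $\mu_n$ is the empirical measure of $n$ independent samples from $\mu$. This sequence diverges already for the uniform distribution on a square \cite{AKT}, which is one reason for the popularity of sliced distances. It stays bounded, however, for many measures of low intrinsic dimension \cite{WB}.

Xu and Huang \cite{XH} gave a complete answer for the Sliced 1-Wasserstein distance. The underlying empirical process satisfies the central limit theorem if and only if the rescaled distance is stochastically bounded, and both hold exactly when
\[
\Lambda_{2,1}(X):=\int_0^\infty\sqrt{P(\|X\|>t)}\,dt<\infty,\qquad X\sim\mu .
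\]
Their argument uses the fact that this distance is an $L^1$ norm. For the max-Sliced distance, which has no such form, they obtained the central limit theorem under $4+\delta$ moments.

For a general class of functions, a stochastically bounded empirical process need not converge \cite[Chapter 10]{LT}. One may therefore suspect that the equivalence in \cite{XH} is a feature of $L^1$. We show that it holds for Lipschitz functions on any Polish metric space, and we find out which kinds of slicing preserve it.

\subsection{Contributions}
\begin{itemize}
\item On every Polish metric space, stochastic boundedness of $\sqrt n\,W_1(\mu_n,\mu)$ is equivalent to the Donsker property of the Lipschitz ball. The statistic has a limit in distribution in $[0,\infty]$ for every $\mu$ (Theorem \ref{thm:main}). The main step is that white noise cannot be bounded on the Lipschitz ball without being continuous there (Proposition \ref{prop:cont}).
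\item The same dichotomy holds for the Sliced distance with slices of any dimension (Theorem \ref{thm:sw}).
\item For the max-Sliced distance with $k$-dimensional slices of $\R^d$, the equivalence holds when $k\in\{1,d\}$ and fails for every other $k$. For $k=1$ the exact condition is $\Lambda_{2,1}(X)<\infty$ (Theorem \ref{thm:msw}).
\item Any bound $\E W_1(\mu_n,\mu)=O(n^{-1/2})$, however obtained, yields limit laws under all alternatives and a valid bootstrap test (Proposition \ref{prop:test}).
\end{itemize}

\subsection{Related works}
On the real line, Gin\'e and Zinn \cite{GZ} characterized the measures for which the Lipschitz ball is Donsker. Del Barrio, Gin\'e and Matr\'an \cite{BGM} proved the equivalence with stochastic boundedness that \cite{XH} carried over to one-dimensional slices. These are the closest predecessors of our result. Limit laws on finite and countable spaces were obtained in \cite{SM,TSM}. For general spaces, \cite{HKMS} derives limit laws from the Donsker property and verifies that property through entropy and tail conditions. We refer to \cite{BGLR} for a survey. We know of no earlier necessary and sufficient condition for the Donsker property that covers all measures, even in the plane.

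For the max-Sliced distance, \cite{XH,GKRS} give limit laws under moment assumptions and \cite{Boe} gives sharp rates. The version with higher-dimensional slices appears in \cite{PC}.

Proposition \ref{prop:cont} is related to the theory of Lipschitz-free spaces. By work that starts with Bourgain \cite{Bou} and continues in \cite{CDW,KP,ANPP}, the free space over a superreflexive Banach space does not contain $c_0$. For subsets of such spaces, Proposition \ref{prop:cont} can therefore be deduced from the theorem of Hoffmann-J\o rgensen and Kwapie\'n \cite[Chapter 9]{LT}. This route is closed in general, because free spaces can contain $c_0$ \cite{GK}. Our proof uses the spatial independence of white noise instead.

Several tools are borrowed. We use de Leeuw's representation by difference quotients \cite{dL}, and we construct a variant of the gentle partitions of unity of Lee and Naor \cite{LN}. Our treatment of noncompact spaces is in the spirit of \cite{ANPP}. The deletion procedure in Lemma \ref{lem:quant} is the reverse greedy algorithm \cite{CKY}. The counterexample combines a standard digit construction of Besicovitch sets \cite{Wol} with the Fourier smoothing argument of \cite{BL}.

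\subsection{Notations}
Throughout, $(M,\rho)$ is a complete separable metric space with a base point $o$, and $B(x,r)$ is a closed ball. The Borel probability measures on $M$ form the set $\cP(M)$, and those with a finite $p$-th moment form $\cP_p(M)$. For nonempty $O\subset M$, let $\cL_O$ be the class of 1-Lipschitz functions vanishing on $O$, and put $\cL=Lip_{1,0}(M)=\cL_{\{o\}}$.

The variables $X,X_1,X_2,\dots$ are independent with law $\mu$, and $\epsilon_1,\epsilon_2,\dots$ are independent random signs. We write $\mu f=\int f\,d\mu$, $\G_n=\sqrt n(\mu_n-\mu)$ and $\|\xi\|_{\cF}=\sup_{f\in\cF}|\xi f|$. The norm of $L^2(\mu)$ is $\|\cdot\|_2$. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

\section{Background}
\subsection{The Wasserstein Distance and Its Gaussian Counterpart}
For $\mu,\nu\in\cP_1(M)$, Kantorovich--Rubinstein duality gives $W_1(\mu,\nu)=\|\mu-\nu\|_{\cL}$. If $\mu\notin\cP_1(M)$, then $W_1(\mu_n,\mu)=\infty$. A class $\cF$ is $\mu$-Donsker if $\G_n$ converges weakly in $l^\infty(\cF)$ to a tight Gaussian process \cite{VW}.

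Let $\zeta$ be white noise based on $\mu$, that is, the centered Gaussian process on $L^2(\mu)$ with $\E[\zeta(f)\zeta(h)]=\mu(fh)$. The $\mu$-Brownian bridge is $G_\mu(f)=\zeta(f-\mu f)$. For $\mu\in\cP_2(M)$ define
\[
Z_\mu=\sup_{f\in\cL}G_\mu(f),\qquad \Gamma(\mu)=\E Z_\mu\in[0,\infty],
\]
where the supremum is taken over a countable pointwise dense subset. For $\mu\notin\cP_2(M)$ put $Z_\mu=\Gamma(\mu)=\infty$. For $\cC\subset L^2(\mu)$ let
\[
w(\cC)=\sup\Big\{\E\max_{f\in S}\zeta(f):\ S\subset\cC\text{ finite}\Big\}.
\]
Since $\zeta(f)=G_\mu(f)+\zeta(1)\mu f$, every $a\in M$ satisfies
\begin{equation}\label{eq:wG}
w(\cL_{\{a\}})\le\Gamma(\mu)+\int\rho(x,a)\,d\mu(x).
\end{equation}

Two elementary facts will be used repeatedly. First, suppose that the classes $\cC_j\subset L\cdot\cL_O$ vanish outside pairwise disjoint sets. A sum of one function from each class is $2L$-Lipschitz, so
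\begin{equation}\label{eq:disj}
\sum_j w(\cC_j)\le 2L\,w(\cL_O).
\end{equation}
Second, if $Z$ is the supremum of the absolute values of countably many centered, jointly Gaussian variables, then
\begin{equation}\label{eq:small}
P(Z\le t)\ge\delta>0\quad\Longrightarrow\quad \E Z\le C_\delta t .
\end{equation}
Indeed, each standard deviation is at most $t/\delta$, and Gaussian concentration applies to every finite maximum. In particular, $\Gamma(\mu)=\infty$ implies $Z_\mu=\infty$ almost surely.

\subsection{Sliced and max-Sliced Distances}
For $1\le k\le d$, let $\sigma$ be the uniform distribution on $S_{d,k}=\{\theta\in\R^{d\times k}:\theta^T\theta=I_k\}$, and write $\theta^*(x)=\theta^Tx$. Set
\[
SW_{1,k}(\mu,\nu)=\int W_1(\theta^*_\#\mu,\theta^*_\#\nu)\,d\sigma(\theta),\qquad
MSW_{1,k}(\mu,\nu)=\sup_{\theta} W_1(\theta^*_\#\mu,\theta^*_\#\nu).
\]
The distances of \cite{XH} correspond to $k=1$, and both reduce to $W_1$ when $k=d$. By duality, $MSW_{1,k}(\mu,\nu)=\|\mu-\nu\|_{\cF_k}$, where
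\[
\cF_k=\{g\circ\theta^*:\ g\in Lip_{1,0}(\R^k),\ \theta\in S_{d,k}\}.
\]

\section{Central Limit Theorem for the 1-Wasserstein Distance}
Our main result makes no assumption on the dimension of $M$ or on the tails of $\mu$.

\begin{theorem}\label{thm:main}
For every $\mu\in\cP(M)$,
\[
\sqrt n\,W_1(\mu_n,\mu)\xrightarrow{d}Z_\mu\ \text{ in }[0,\infty],\qquad \sqrt n\,\E W_1(\mu_n,\mu)\to\Gamma(\mu).
\]
For $\mu\in\cP_1(M)$, the following statements are equivalent.
\begin{enumerate}
\item $Lip_{1,0}(M)$ is $\mu$-Donsker.
\item $\sqrt n\,W_1(\mu_n,\mu)$ converges in distribution to a finite random variable.
\item $\sqrt n\,W_1(\mu_n,\mu)$ is stochastically bounded along some subsequence.
\item $\E W_1(\mu_n,\mu)=O(n^{-1/2})$.
\item $\Gamma(\mu)<\infty$.
\end{enumerate}
If they fail, then $\sqrt n\,W_1(\mu_n,\mu)\to\infty$ in probability.
\end{theorem}

The proof rests on two propositions. The first, which is the heart of the paper, says that a bounded white noise is uniformly small on the Lipschitz functions that vanish at sufficiently many points.

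\begin{proposition}\label{prop:cont}
If $\Gamma(\mu)<\infty$, then $\inf\{w(\cL_E):\ E\subset M\text{ finite},\ o\in E\}=0$.
\end{proposition}

The second transfers this smallness to the empirical process, for all sample sizes at once.

\begin{proposition}\label{prop:comp}
For $\mu\in\cP_2(M)$, nonempty $O\subset M$ and $n\ge1$,
\[
\E\|\G_n\|_{\cL_O}\le C\,w(\cL_O),\qquad \sqrt n\,\E W_1(\mu_n,\mu)\le C\,\Gamma(\mu).
\]
\end{proposition}

\begin{remark}
On the line, $\Gamma(\mu)=\sqrt{2/\pi}\int\sqrt{F(1-F)}\,dt$, where $F$ is the distribution function. Theorem \ref{thm:main} then reduces to the results of \cite{GZ,BGM}. The theorem also covers concave costs such as $\|x-y\|^\alpha$ with $0<\alpha<1$, since these are metrics.
\end{remark}

The theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} shows that the square just misses the parametric rate. The next corollary shows that this happens for every measure that looks at least two-dimensional along some sequence of scales.

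\begin{corollary}\label{cor:akt}
Let $\mu\in\cP_1(M)$ and $q_n(\mu)=\inf_{|E|\le n}\int\rho(x,E)\,d\mu(x)$. If $\limsup_n\sqrt n\,q_n(\mu)>0$, then $\sqrt n\,W_1(\mu_n,\mu)\to\infty$ in probability.
\end{corollary}

\section{Central Limit Theorem for the Sliced 1-Wasserstein Distance}
For $k\ge2$ the Wasserstein distance of a slice has no closed form. Theorem \ref{thm:main} replaces it, and Proposition \ref{prop:comp} allows us to integrate over the slices.

\begin{theorem}\label{thm:sw}
Let $\mu\in\cP(\R^d)$ and $1\le k\le d$. If $\int\Gamma(\theta^*_\#\mu)\,d\sigma(\theta)<\infty$, then
\[
\sqrt n\,SW_{1,k}(\mu_n,\mu)\xrightarrow{d}\int\sup_{g\in Lip_{1,0}(\R^k)}G_\mu(g\circ\theta^*)\,d\sigma(\theta),
\]
and the expectations converge as well. Otherwise $\sqrt n\,SW_{1,k}(\mu_n,\mu)\to\infty$ in probability.
\end{theorem}

\begin{remark}
For $k=1$ the integrability condition is equivalent to $\Lambda_{2,1}(X)<\infty$, as shown in \cite{XH}.
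\end{remark}

\section{Central Limit Theorem for the max-Sliced 1-Wasserstein Distance}
For the maximum over slices, the answer depends on their dimension.

\begin{theorem}\label{thm:msw}
(1) Let $k\in\{1,d\}$ and $\mu\in\cP_1(\R^d)$. Then $\cF_k$ is $\mu$-Donsker if and only if $\sqrt n\,MSW_{1,k}(\mu_n,\mu)$ is stochastically bounded. For $k=1$ this happens if and only if $\Lambda_{2,1}(X)<\infty$.

(2) Let $1<k<d$. There is a probability measure $\mu$ on the unit ball of $\R^d$ such that $\E\, MSW_{1,k}(\mu_n,\mu)\le 6/\sqrt n$ for all $n$, but $\cF_k$ is not $\mu$-Donsker.
\end{theorem}

\begin{remark}
The case $k=d$ is Theorem \ref{thm:main}. The case $k=1$ follows from a short Vapnik--Chervonenkis argument, and it replaces the $4+\delta$ moments of \cite{XH} by the exact condition. The measure in (2) is a mixture of pieces, each of which has a large projection only in its own narrow range of directions. The fluctuations of the pieces then enter through their maximum and never accumulate.
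\end{remark}

\section{Application}
\subsection{Two-Sample Testing}
Let $\mu_m$ and $\nu_n$ be the empirical measures of independent samples from $\mu$ and $\nu$, with $m/(m+n)$ tending to a limit in $(0,1)$. To test $H_0:\mu=\nu$, consider
\[
D_{m,n}=\sqrt{\frac{mn}{m+n}}\,\|\mu_m-\nu_n\|_{\cF}.
\]
Let $c_{m,n}$ be the conditional $(1-\alpha)$-quantile of the same statistic when both samples are redrawn with replacement from the pooled data, where $0<\alpha<1$. The test rejects when $D_{m,n}>c_{m,n}$.

\begin{proposition}\label{prop:test}
(1) Suppose that $\cF=\cL$ and both measures satisfy one of the conditions of Theorem \ref{thm:main}, or that $\cF=\cF_1$ and $\Lambda_{2,1}$ is finite for both. Then the test has asymptotic level at most $\alpha$, and its power tends to one when $\mu\ne\nu$.

(2) If $\mu$ satisfies one of the conditions of Theorem \ref{thm:main}, then for every $\nu\in\cP_1(M)$,
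\[
\sqrt n\,\big(W_1(\mu_n,\nu)-W_1(\mu,\nu)\big)\xrightarrow{d}\max\{G_\mu(f):\ f\in\cL,\ (\mu-\nu)f=W_1(\mu,\nu)\}.
\]
\end{proposition}

\section{Concluding Remarks}
For the 1-Wasserstein distance, the parametric rate and the central limit theorem are the same property of a measure. Averaging over slices preserves the resulting dichotomy. Maximizing preserves the equivalence only for the two extreme dimensions of the slices.

Two questions remain open here. The criterion $\Gamma(\mu)<\infty$ is a Gaussian one, and we have no expression for it in $\R^d$ as simple as $\Lambda_{2,1}$. Also, Theorem \ref{thm:msw}(2) concerns the empirical process. We do not know whether the real-valued statistic $\sqrt n\,MSW_{1,k}(\mu_n,\mu)$ can be stochastically bounded without converging in distribution.

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
We use Propositions \ref{prop:cont} and \ref{prop:comp}, which are proved below. Suppose first that $\Gamma(\mu)<\infty$. For finite $E\ni o$ and $f\in\cL$, put
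\[
T_Ef=\min_{a\in E}\{f(a)+\rho(\cdot,a)\}.
\]
Then $T_Ef\in\cL$ and $f-T_Ef\in2\cL_E$. The class $T_E\cL$ has a square integrable envelope. It is parametrized by a bounded subset of $\R^E$, and the parametrization is Lipschitz for the uniform norm. It is therefore Donsker \cite[Theorems 2.5.6 and 2.7.11]{VW}. By the two propositions,
\[
\sup_n\E\sup_{f\in\cL}|\G_n(f-T_Ef)|\le Cw(\cL_E)
\]
can be made arbitrarily small. The finite partition criterion \cite[Theorem 1.5.6]{VW} shows that $\G_n$ is asymptotically tight in $l^\infty(\cL)$. Thus $\cL$ is Donsker and $\sqrt n\,W_1(\mu_n,\mu)\xrightarrow{d}Z_\mu$. The means are bounded by Proposition \ref{prop:comp}, and the variances are at most $\frac12\E\rho(X_1,X_2)^2$ by the Efron--Stein inequality. So the means converge, and (1)--(5) all hold.

It remains to prove divergence in probability when $\Gamma(\mu)=\infty$. This excludes (1)--(4) and gives both limits. If $\mu\in\cP_2(M)$, then for every finite $S\subset\cL$ and every $t$,
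\[
\limsup_nP(\|\G_n\|_{\cL}\le t)\le P\big(\max_{f\in S}G_\mu(f)\le t\big).
\]
The right side can be made arbitrarily small because $Z_\mu=\infty$ almost surely.

If $\mu\in\cP_1(M)\setminus\cP_2(M)$, let $f=\rho(\cdot,o)$ and let $\varphi$ be the characteristic function of $f(X)$. Fatou's lemma gives $n(1-|\varphi(s/\sqrt n)|^2)\to\infty$ for $s\neq0$. For a standard normal variable $g$ we get $\E e^{-(\G_nf)^2/2}\le\E|\varphi(g/\sqrt n)|^n\to0$, so $|\G_nf|\to\infty$ in probability. If $\mu\notin\cP_1(M)$, there is nothing to prove.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cont}}
We need two lemmas. The first will also be used for Proposition \ref{prop:comp}.

\begin{lemma}\label{lem:quant}
Let $\mu\in\cP_2(M)$, let $O\subset M$ be nonempty, let $S$ be a Borel set and let $t>0$. Then
\[
\inf_{|E|\le t}\int_S\rho(x,O\cup E)\,d\mu(x)\le Cw(\cL_O)\sqrt{\mu(S)/t}.
\]
Moreover, $\inf_{a\in M}\int\rho(x,a)\,d\mu(x)\le C\Gamma(\mu)$.
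\end{lemma}

\begin{lemma}\label{lem:key}
Let $\cK_\eta$ be the class of 1-Lipschitz functions with $|f|\le\eta$. If $\Gamma(\mu)<\infty$, then $w(\cK_\eta)\to0$ as $\eta\to0$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:quant}}]
Let $E$ have $N\ge1$ points. For $a\in E$ put
\[
u_a=\rho\big(\cdot,O\cup(E\setminus\{a\})\big)-\rho(\cdot,O\cup E).
\]
These functions are nonnegative, 2-Lipschitz and zero on $O$, and the sets $V_a=\{u_a>0\}$ are disjoint. Applying \eqref{eq:disj} to the classes $\{\pm u_a\}$ gives $\sum_a\|u_a\|_2\le Cw(\cL_O)$. Hence some $a$ satisfies both $\|u_a\|_2\le 2Cw(\cL_O)/N$ and $\mu(S\cap V_a)\le2\mu(S)/N$. Deleting this point increases the integral by
\[
\int_Su_a\,d\mu\le Cw(\cL_O)\sqrt{\mu(S)}\,N^{-3/2}.
\]
Start from a finite set for which the integral is arbitrarily small, and delete points until at most $t$ remain. The first claim follows from $\sum_{N>t}N^{-3/2}\le3t^{-1/2}$.

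For the second claim, take $O=\emptyset$ and $N\ge2$. The same argument with $G_\mu$ gives $\sum_a\|u_a-\mu u_a\|_2\le C\Gamma(\mu)$. The $\lceil N/2\rceil$ lightest sets $V_a$ have mass at most $\min(1/2,2/N)$, and for them $\|u_a\|_2\le\sqrt2\|u_a-\mu u_a\|_2$. So some deletion costs at most $C\Gamma(\mu)N^{-3/2}$. We continue until one point is left.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:key}}]
Embed $M$ isometrically in a separable Banach space. By Lipschitz extension and truncation, this changes neither $w(\cL)$ nor $w(\cK_\eta)$. We may therefore assume that $M$ is a Banach space. By \eqref{eq:wG}, $w(\cL)<\infty$. Suppose that
\[
\alpha:=\lim_{\eta\to0}w(\cK_\eta)>0.
\]
Then $L^2(\mu)$ is infinite-dimensional. Choose an orthonormal basis $(e_l)$ of Borel functions, each vanishing outside a compact set, and put $g_l=\zeta(e_l)$.

The plan is as follows. We produce independent, uniformly small Lipschitz functions $f_i$ that stay correlated with $\zeta$. Steps 3 and 4 show that this correlation is carried by a partition of unity with small cells. Step 5 shows that in the limit no such partition can carry any of it.

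\medskip
\textbf{Step 1: Representation of the correlation.}
Let $\mathcal S$ be the algebra of random functions $f=\sum_a1_{\Omega_a}h_a$, where $(\Omega_a)$ is a finite measurable partition of the probability space $\Omega$ and the $h_a$ are bounded Lipschitz functions. Uniform norms and Lipschitz constants in $\mathcal S$ are maximized over $\Omega$. Define the linear functional
\[
\ell(f)=\sum_a\E[1_{\Omega_a}\zeta(h_a)].
\]
A sequence in $\mathcal S$ is called \emph{null} if its Lipschitz constants are bounded and its uniform norms tend to zero.

On $\Delta=\Omega\times\{(x,y)\in M^2:x\ne y\}$ put $Df=(f(y)-f(x))/\rho(x,y)$. We have $\ell(f-f(o))\le w(\cL)\sup_\Delta Df$. By the Hahn--Banach theorem there is a linear functional $\widetilde\Pi$ on the bounded functions on $\Delta$ with
\[
\widetilde\Pi(Df)=\ell(f-f(o)),\qquad\widetilde\Pi(h)\le w(\cL)\sup_\Delta h.
\]
The inequality shows that $\widetilde\Pi$ is positive. So $\Pi(h)=\lim_{t\downarrow0}\widetilde\Pi(h1_{\rho(x,y)<t})$ exists and is a positive linear functional. For $f\in\mathcal S$ with Lipschitz constant $L$, and any $t>0$,
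\[
|\ell(f)-\Pi(Df)|\le\Big(1+\frac{2w(\cL)}t\Big)\|f\|_\infty+L\big(\widetilde\Pi(1_{\rho(x,y)<t})-\Pi(1)\big).
\]
Therefore
\begin{equation}\label{eq:null}
\ell(f_i)-\Pi(Df_i)\to0\quad\text{for every null sequence }(f_i).
\end{equation}

A bounded function $h$ on $\Delta$ is \emph{negligible} if $\sup_{\rho(x,y)<t}|h|\to0$ as $t\to0$. In that case $\Pi(h)=0$. In the rest of this proof, relations between functions on $\Delta$ are understood up to negligible terms, and a function on $\Omega\times M$ is evaluated at $(\omega,x)$. With this convention, $D$ obeys the product rule and the chain rule for $C^1$ functions of finitely many elements of $\mathcal S$. Also, $|Df|\le L$ still implies that $f$ is $L$-Lipschitz, as one sees by subdividing line segments.

Let $\mathcal H$ be the Hilbert space obtained from the bounded functions on $\Delta$ with the semi-inner product $\langle h,h'\rangle=\Pi(hh')$.

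\medskip
\textbf{Step 2: Independent blocks.}
We choose $0=N_0<N_1<\cdots$ and $1\ge\eta_i\downarrow0$ inductively. Take $\eta_i$ with $\eta_i\sqrt{N_{i-1}}\le\alpha/8$. The first $N_{i-1}$ coordinates then contribute at most $\alpha/8$ to $w(\cK_{\eta_i})\ge\alpha$. So there are a finite $S\subset\cK_{\eta_i}$ and an integer $N_i$ with
\[
\E\max_{h\in S}\sum_{N_{i-1}<l\le N_i}g_l\,\mu(he_l)\ge\alpha/2 .
\]
Let $h_i$ be the random maximizer and put $f_i=(h_i-\E h_i)/2$. Then $f_i\in\mathcal S$ is centered, takes values in $\cK_{\eta_i}$, depends only on the block $(g_l)_{N_{i-1}<l\le N_i}$, and satisfies $\ell(f_i)\ge\alpha/4$.

By weak compactness and the Banach--Saks theorem, we may pass to a subsequence such that $Df_i\to\Xi$ weakly in $\mathcal H$ and
\begin{equation}\label{eq:BS}
\|DH_m-\Xi\|_{\mathcal H}\to0,\qquad H_m:=\frac1m\sum_{i\le m}f_i .
\end{equation}
For $\phi\in\mathcal S$ the sequence $(\phi f_i)$ is null, so \eqref{eq:null} gives
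\begin{equation}\label{eq:Xi}
\langle\Xi,\phi\rangle=\lim_i\ell(\phi f_i).
\end{equation}
In particular $\langle\Xi,1\rangle\ge\alpha/4$.

Suppose that $\phi$ depends on finitely many $g_l$, all preceding the $i$-th block. In the expansion $\ell(\phi f_i)=\sum_l\E[g_l\,\mu(\phi f_ie_l)]$, the terms outside the block vanish because $f_i$ is centered and independent of $(g_l,\phi)$. In the other terms, $\phi$ is independent of $(g_l,f_i)$. Hence $\ell(\phi f_i)=\ell((\E\phi)f_i)$, and
\begin{equation}\label{eq:indep}
\langle\Xi,\phi\rangle=\langle\Xi,\E\phi\rangle\quad\text{whenever $\phi\in\mathcal S$ depends on finitely many }g_l.
\end{equation}

\medskip
\textbf{Step 3: A partition of unity adapted to $f_i$.}
Fix $i$ and write $f=f_i$, $\eta=\eta_i$. Define
\[
U_x(z)=\sum_l\E[g_lf(x)]\,e_l(z).
\]
The sum is finite, so all $U_x$ vanish outside one compact set $K$. Bessel's inequality gives $\|U_x\|_2\le\eta$ and $\|U_x-U_y\|_2\le\rho(x,y)$. For a deterministic bounded Lipschitz function $\psi$ and $a\in M$,
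\begin{equation}\label{eq:trace}
\ell(\psi f)=\int\psi(x)U_x(x)\,d\mu(x),\qquad \ell(f(a)\psi)=\mu(U_a\psi).
\end{equation}
We construct finitely many deterministic Lipschitz functions $\lambda_Q\ge0$, points $x_Q$ and radii $0<r_Q\le\sqrt\eta$ such that, with $\chi=\chi_i=\sum_Q\lambda_Q$,
\begin{enumerate}
\item[(a)] $\chi\le1$, and $\lambda_Q$ vanishes outside $B(x_Q,2r_Q)$;
\item[(b)] $\sum_Qr_Q|D\lambda_Q|\le C\sqrt{\chi+\eta}$;
\item[(c)] $\|U_{x_Q}1_{B(x_Q,2r_Q)}\|_2\le12r_Q$;
\item[(d)] $\int(1-\chi(x))|U_x(x)|\,d\mu(x)\le\eta$.
\end{enumerate}

For $j\ge0$ put $r_j=10^{-j}\sqrt\eta$. Let $\cQ_j$ be a finite Borel partition of $K$ into sets of diameter at most $r_j/2$. Cells of different levels are regarded as distinct. For $Q\in\cQ_j$ choose $x_Q\in Q$, set $r_Q=r_j$, and define
\[
a_Q(x)=\min\Big\{1,\Big(2-\frac{\rho(x,x_Q)}{r_j}\Big)_+\Big\}\,\frac1{r_j^2}\int_QU_x^2\,d\mu .
\]
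Put $A_j=\sum_{Q\in\cQ_j}a_Q$ and $\Psi_j=A_0+\dots+A_j$, with $\Psi_{-1}=0$. Let $\tau(t)=1-(1-t)_+^3$. For an integer $J$ to be chosen, and $Q\in\cQ_j$ with $j\le J$, set
\[
\lambda_Q=c_ja_Q,\qquad c_j=\int_0^1\tau'(\Psi_{j-1}+sA_j)\,ds .
\]
We discard those $Q$ for which $\lambda_Q\equiv0$. The sum of the $\lambda_Q$ telescopes to $\chi=\tau(\Psi_J)$. This proves (a), and it gives $\chi\ge\min(\Psi_J,1)$.

Let $b_j(x)=r_j^{-2}\int_{B(x,4r_j)}U_x^2\,d\mu$. The definitions give
\begin{equation}\label{eq:sandwich}
r_j^{-2}\int_{B(x,r_j/2)}U_x^2\,d\mu\le A_j(x)\le b_j(x).
\end{equation}
Since $4r_j\le r_{j-1}/2$, we get $b_j\le100A_{j-1}$ for $j\ge1$. Also $b_0\le\eta$. Call $j\le J$ \emph{active} at $x$ if $\Psi_{j-1}(x)<1$. The active indices form an initial segment, so
\[
\beta:=\sum_{j\text{ active}}b_j\le\eta+100\chi\le101 .
\]

We prove (b). For $\rho(x,y)<r_J$ and $Q\in\cQ_j$, we have $Da_Q=0$ unless $\rho(x,x_Q)\le3r_j$. In the latter case $Q\subset B(x,4r_j)$, and
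\[
|Da_Q|\le r_j^{-3}\int_QU_x^2\,d\mu+2r_j^{-2}\int_Q|U_x|\,|DU|\,d\mu,
\]
where $DU=(U_y-U_x)/\rho(x,y)$ satisfies $\|DU\|_2\le1$. Therefore
\[
R:=\sum_{j\text{ active}}r_j\sum_{Q\in\cQ_j}|Da_Q|
\le\beta+2\Big\|U_x\sum_{j\text{ active}}r_j^{-1}1_{B(x,4r_j)}\Big\|_2
\le\beta+\frac{20}9\sqrt\beta .
\]
The last step holds because, at each point, the inner sum is at most $10/9$ times its largest term. Next, $0\le c_j\le3$ and $|Dc_j|\le6\sum_{l\le j}|DA_l|$. Both $c_j$ and $Dc_j$ vanish when $j$ is not active, since $\tau'=\tau''=0$ on $[1,\infty)$. Using $r_j\le r_l$ for $l\le j$, we obtain
\[
\sum_Qr_Q|D\lambda_Q|\le3R+6\sum_{j\text{ active}}A_j\sum_{l\le j}r_l|DA_l|\le(3+6\beta)R\le C\sqrt\beta .
\]
This proves (b).

For (c), take $x$ with $\lambda_Q(x)>0$, where $Q\in\cQ_j$. Then $j$ is active at $x$, so $b_j(x)\le100$. Since $B(x_Q,2r_j)\subset B(x,4r_j)$ and $\|U_{x_Q}-U_x\|_2\le2r_j$, (c) follows.

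By dominated convergence, (d) holds for large $J$ provided that $\sum_jA_j(x)=\infty$ for $\mu$-almost every $x$ with $U_x(x)\ne0$. Suppose that this fails on a set of positive measure. We can write $U_x(z)=u(x)\cdot e(z)$ with Borel maps $u,e$ into a Euclidean space. Restrict to a subset where $u$ and $e$ are nearly constant, and apply Egorov's theorem. This gives a set $S$ with $\mu(S)>0$ such that $|U_x(z)|\ge c>0$ for all $x,z\in S$ and $A_j\to0$ uniformly on $S$. By \eqref{eq:sandwich},
\[
\sup_{a\in M}\mu\big(S\cap B(a,r_j/4)\big)\le\sup_{x\in S}\mu\big(S\cap B(x,r_j/2)\big)=o(r_j^2).
\]
On the other hand, Lemma \ref{lem:quant} with $O=\{o\}$ and Markov's inequality show that $O(r_j^{-2})$ balls of radius $r_j/4$ cover half of the mass of $S$. This is a contradiction for large $j$, so (d) holds.

\medskip
\textbf{Step 4: The partition carries the correlation.}
In Steps 4 and 5 we fix a deterministic bounded Lipschitz function $\psi$, and sums over $Q$ refer to the partition built from $f_i$. We claim that
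\begin{equation}\label{eq:upper}
\langle\Xi,\psi\rangle^2\le C\,\Pi(1)\limsup_i\langle\psi,\psi\chi_i\rangle .
\end{equation}
Define
\[
F_i=\sum_Q\lambda_Q\,\big(f_i-f_i(x_Q)\big),\qquad F_i'=\sum_Qr_Q\lambda_Q\operatorname{sign}\zeta(\psi\lambda_Q).
\]
Both belong to $\mathcal S$ and are bounded by $2\sqrt{\eta_i}$. By (a) and (b),
\[
|DF_i|+|DF_i'|\le C\sqrt{\chi_i+\eta_i}.
\]
In particular, $(\psi F_i)$ and $(\psi F_i')$ are null. By (d) and \eqref{eq:trace},
\[
\ell(\psi f_i)=\ell(\psi\chi_if_i)+o(1)=\ell(\psi F_i)+\sum_Q\mu(U_{x_Q}\psi\lambda_Q)+o(1).
\]
By (c), the absolute value of the last sum is at most
\[
12\sum_Qr_Q\|\psi\lambda_Q\|_2=12\sqrt{\pi/2}\;\ell(\psi F_i').
\]
Now \eqref{eq:null} gives $|\ell(\psi f_i)|\le C\,\Pi(|\psi|\sqrt{\chi_i})+o(1)$. The claim follows from \eqref{eq:Xi} and the Cauchy--Schwarz inequality.

\medskip
\textbf{Step 5: The limit does not see the partition.}
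We claim that
\begin{equation}\label{eq:zero}
\lim_i\langle\Xi,\psi\chi_i\rangle=0 .
\end{equation}
We may assume $|\psi|\le1$. Fix $m\ge1$ and $\kappa>0$. Put $s_Q=(H_m-H_m(x_Q))/(\kappa r_Q)$ and
\[
\Phi_i=\psi\sum_Q\kappa r_Q\lambda_Q\sin s_Q,\qquad\phi_i=\psi\sum_Q\lambda_Q\cos s_Q .
\]
Then $|\Phi_i|\le\kappa\sqrt{\eta_i}$ and $|\phi_i|\le1$. By (b),
\[
|D\Phi_i-\phi_i\,DH_m|\le C\kappa+o(1)\qquad(i\to\infty).
\]
So $(\Phi_i)$ is null. All $\Phi_i$ are measurable for the finite partition of $\Omega$ generated by $H_m$, which does not depend on $i$. Hence $\ell(\Phi_i)\to0$, and \eqref{eq:null} yields
\[
\limsup_i|\langle DH_m,\phi_i\rangle|\le C\kappa .
\]
The functions $f_1,\dots,f_m$ are independent, centered and 1-Lipschitz. Thus $\E s_Q(x)^2\le4/(m\kappa^2)$ whenever $\lambda_Q(x)>0$, and consequently $|\E\phi_i-\psi\chi_i|\le2/(m\kappa^2)$. By \eqref{eq:indep} we have $\langle\Xi,\phi_i\rangle=\langle\Xi,\E\phi_i\rangle$. Combining these facts,
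\[
\limsup_i|\langle\Xi,\psi\chi_i\rangle|\le C\kappa+\sqrt{\Pi(1)}\Big(\|DH_m-\Xi\|_{\mathcal H}+\frac{2\|\Xi\|_{\mathcal H}}{m\kappa^2}\Big).
\]
Let $m\to\infty$, using \eqref{eq:BS}, and then let $\kappa\to0$. This proves \eqref{eq:zero}.

\medskip
\textbf{Step 6: Conclusion.}
Let $\Xi_0$ be the orthogonal projection of $\Xi$ onto the closure in $\mathcal H$ of the deterministic bounded Lipschitz functions. Both $\psi$ and $\psi\chi_i$ are such functions, so \eqref{eq:upper} and \eqref{eq:zero} give
\[
\langle\Xi_0,\psi\rangle^2\le C\,\Pi(1)\limsup_i\langle\psi-\Xi_0,\psi\chi_i\rangle\le C\,\Pi(1)\,\|\psi-\Xi_0\|_{\mathcal H}\|\psi\|_{\mathcal H}.
\]
Letting $\psi\to\Xi_0$ shows that $\Xi_0=0$. This contradicts $\langle\Xi_0,1\rangle=\langle\Xi,1\rangle\ge\alpha/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:cont}}]
Write $[s]_R=\max(-R,\min(s,R))$. For $0<\eta<R$ and $f\in\cL_E$,
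\[
f=[f]_\eta+([f]_R-[f]_\eta)+(f-[f]_R).
\]
The first term lies in $\cK_\eta$ and the third in $\cL_{B(o,R)}$. The second lies in the class $\cC_E$ of 1-Lipschitz functions that are bounded by $R$ and vanish on $\{\rho(\cdot,E)\le\eta\}$. By Lemma \ref{lem:key}, it suffices to show that $w(\cL_{B(o,R)})\to0$ as $R\to\infty$, and that $\inf_Ew(\cC_E)=0$ for fixed $\eta$ and $R$.

Suppose that $w(\cL_{B(o,R)})>c>0$ for all $R$. Given $R$, choose a finite $S\subset\cL_{B(o,R)}$ with $w(S)>c$. Replace each $f\in S$ by $x\mapsto[f(x)]_{(R'-\rho(x,o))_+}$. The new functions are 1-Lipschitz and vanish outside $\{R<\rho(\cdot,o)<R'\}$. They converge to the old ones in $L^2(\mu)$, so $w(S)>c$ persists for large $R'$. Repeating this with $R'$ in place of $R$ contradicts \eqref{eq:disj}.

Similarly, suppose that $w(\cC_E)>c>0$ for all finite $E\ni o$. Choose a finite $S\subset\cC_E$ with $w(S)>c$. Multiply its elements by $(1-\rho(\cdot,E')/\eta)_+$, where the finite set $E'\supset E$ is so large that $w(S)>c$ persists. The products are $(1+R/\eta)$-Lipschitz and vanish outside $\{\rho(\cdot,E')<\eta<\rho(\cdot,E)\}$. Repeating this with $E'$ in place of $E$ again contradicts \eqref{eq:disj}.
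\end{proof}

\subsection{Proof of Proposition \ref{prop:comp}}
\begin{proof}
The second inequality follows from the first with $O=\{a\}$, by \eqref{eq:wG} and the second part of Lemma \ref{lem:quant}. To prove the first, write $w=w(\cL_O)$ and $\|\cdot\|=\|\cdot\|_{\cL_O}$, and assume $w<\infty$.

\medskip
\textbf{Step 1: Nearest neighbors.} We show that
\begin{equation}\label{eq:nn}
\E\rho\big(X,O\cup\{X_1,\dots,X_n\}\big)\le Cw/\sqrt{n+1},\qquad n\ge0 .
\end{equation}
For $n=0$ this is Lemma \ref{lem:quant} with $t=1/2$. For $0<p<1$ consider the 1-Lipschitz function
\[
r_p(x)=\min\big\{\rho(x,O),\ \inf\{r:\mu(B(x,r))\ge p\}\big\}.
\]
For $i\in\mathbb Z$ let $S_i=\{2^i<r_p\le2^{i+1}\}$ and $O_i=\{r_p\notin(2^{i-1},2^{i+2})\}\supset O$. Points of $S_i$ are at distance at least $2^{i-1}$ from $O_i$. Every ball of radius $2^{i-1}$ meets $S_i$ in a set of mass less than $p$. Lemma \ref{lem:quant} with $t=\mu(S_i)/(2p)$ therefore gives
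\[
2^{i-2}\mu(S_i)\le C\sqrt p\,w(\cL_{O_i}).
\]
The sets $M\setminus O_i$ are disjoint when $i$ runs through a residue class modulo 3. By \eqref{eq:disj}, $\sum_iw(\cL_{O_i})\le6w$, and so $\int r_p\,d\mu\le C\sqrt p\,w$.

By the quantile transform, $\rho(x,O\cup\{X_1,\dots,X_n\})$ has the law of $r_V(x)$, where $V$ is the minimum of $n$ independent uniform variables. Since $\E\sqrt V\le(n+1)^{-1/2}$, \eqref{eq:nn} follows.

\medskip
\textbf{Step 2: A short tour.} By \eqref{eq:nn} there are points $x_1,\dots,x_n$ with
\[
\sum_{j\le n}\rho\big(x_j,O\cup\{x_1,\dots,x_{j-1}\}\big)+n\int\rho\big(x,O\cup\{x_1,\dots,x_n\}\big)\,d\mu(x)\le C\sqrt n\,w .
\]
Fix $x_0\in O$ and use the pseudometric $\|\delta_x-\delta_y\|$. It is at most $\rho$ and collapses $O$ to the point $x_0$. The points $x_0,\dots,x_n$ have a spanning tree of length at most $C\sqrt n\,w$. Hence they lie on a closed tour from $x_0$ of at most twice this length.

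Let $\pi(X)$ be a point among them that is nearest to $X$. We can realize $X$ jointly with a uniform variable $V$ so that $\pi(X)=\gamma(V)$, where $\gamma$ is a step function on $(0,1]$ that follows the tour. Put $I=\lceil nV\rceil$, $y_j=\gamma(j/n)$ and $y_{n+1}=x_0$. Then $I$ is uniform on $\{1,\dots,n\}$. Also, $n\E\|\delta_{\gamma(V)}-\delta_{y_I}\|$ is at most the length of the tour. Therefore
\begin{equation}\label{eq:tour}
\sum_{j\le n}\|\delta_{y_{j+1}}-\delta_{y_j}\|+n\,\E\|\delta_X-\delta_{y_I}\|\le C\sqrt n\,w .
\end{equation}

\medskip
\textbf{Step 3: Spreading the sample along the tour.} Let $(X_i,I_i)_{i\le n}$ be independent copies of $(X,I)$, and place particle $i$ at site $I_i$. For $j=1,\dots,n$ in turn, keep two of the particles at site $j$, or all of them if there are fewer, and move the others to site $j+1$. The number of particles moved from $j$ to $j+1$ is
\[
\max_{0\le l\le j}\big(\#\{i:j-l<I_i\le j\}-2l\big).
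\]
Using $s_+\le2^s$ and the binomial generating function, its mean is at most $\sum_{l\ge1}(e/4)^l\le3$. By \eqref{eq:tour}, the expected total distance from the $X_i$ to the final positions of the particles is at most $C\sqrt n\,w$.

At the end each site $j\le n$ holds at most two particles, and $\|\delta_{y_{n+1}}\|=0$. Removing terms from a Rademacher sum cannot increase its expected seminorm. Hence
\[
\E\Big\|\sum_{i\le n}\epsilon_i\delta_{X_i}\Big\|\le2\,\E\Big\|\sum_{j\le n}\epsilon_j\delta_{y_j}\Big\|+C\sqrt n\,w\le2\,\E\Big\|\sum_{j\le n}\epsilon_j\nu_j\Big\|+C\sqrt n\,w,
\]
where $\nu_j$ is the law of $X$ given $I=j$, and we used \eqref{eq:tour} again. Replacing the signs by standard normal variables costs a factor of at most $\sqrt{\pi/2}$. Since $\sum_j(\nu_jh)^2\le n\,\mu(h^2)$ for all $h$, the Sudakov--Fernique inequality bounds the Gaussian average by $\sqrt n\,w$. Symmetrization completes the proof.
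\end{proof}

\subsection{Proof of Corollary \ref{cor:akt}}
\begin{proof}
If $\Gamma(\mu)<\infty$, Lemma \ref{lem:quant} gives $q_{n+|E|}(\mu)\le Cw(\cL_E)/\sqrt n$ for every finite $E\ni o$. Proposition \ref{prop:cont} then yields $\sqrt n\,q_n(\mu)\to0$. So the hypothesis forces $\Gamma(\mu)=\infty$, and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sw}}
\begin{proof}
Let $Y_n(\theta)=\sqrt n\,W_1(\theta^*_\#\mu_n,\theta^*_\#\mu)$ and $\Gamma_\theta=\Gamma(\theta^*_\#\mu)$. If $\mu\notin\cP_2(\R^d)$, the vectors $u$ with $\E(u^TX)^2<\infty$ form a proper subspace. Then $\Gamma_\theta=\infty$ and $Y_n(\theta)\to\infty$ in probability for almost every $\theta$, and the conclusion follows.

Now let $\mu\in\cP_2(\R^d)$, and let $Y(\theta)$ be a jointly measurable version of the integrand in the statement. A finite union of Donsker classes is Donsker. So Theorem \ref{thm:main} shows that the finite-dimensional distributions of $Y_n$ converge in $[0,\infty]$ to those of $Y$, and that $\E Y_n(\theta)\to\Gamma_\theta$. For each $t>0$, Fubini's theorem and bounded convergence give convergence of all moments of $\int\min(Y_n,t)\,d\sigma$. Hence
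\begin{equation}\label{eq:trunc}
\int\min(Y_n,t)\,d\sigma\xrightarrow{d}\int\min(Y,t)\,d\sigma .
\end{equation}

Suppose that $\int\Gamma_\theta\,d\sigma<\infty$. By Proposition \ref{prop:comp} and dominated convergence,
\[
\E\int(Y_n-t)_+\,d\sigma\to\E\int(Y-t)_+\,d\sigma\qquad(t\ge0).
\]
The limit tends to zero as $t\to\infty$. Together with \eqref{eq:trunc}, this proves the first assertion.

Suppose that $\int\Gamma_\theta\,d\sigma=\infty$. By \eqref{eq:small}, $P(Y(\theta)<\min(\Gamma_\theta,R)/(2C_\delta))\le\delta$ for every $\theta$ and $R$. By Markov's inequality, with probability at least $1-2\delta$,
\[
\int Y\,d\sigma\ge\frac1{4C_\delta}\int\min(\Gamma_\theta,R)\,d\sigma .
\]
Letting $R\to\infty$ and then $\delta\to0$ gives $\int Y\,d\sigma=\infty$ almost surely. Divergence now follows from \eqref{eq:trunc}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:msw}(1)}
\begin{proof}
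Since $\cF_d=Lip_{1,0}(\R^d)$, only $k=1$ needs an argument. The Donsker property implies stochastic boundedness. In turn, this implies $\Lambda_{2,1}(X)<\infty$ by \cite[Theorem 1]{XH}, because $SW_{1,1}\le MSW_{1,1}$.

Assume $\Lambda_{2,1}(X)<\infty$, and let $h_{\theta,t}(x)=1_{\theta^Tx>t}$. For $g\in Lip_{1,0}(\R)$,
\[
\G_n(g\circ\theta^*)=\int_0^\infty\big(g'(t)\,\G_nh_{\theta,t}-g'(-t)\,\G_nh_{-\theta,t}\big)\,dt .
\]
The integral over $[0,R]$ is a bounded linear image of the empirical process indexed by half-spaces, so it is asymptotically tight. For fixed $t$, the class $\{h_{\theta,t}\}_\theta$ is a Vapnik--Chervonenkis class with envelope $1_{\|x\|>t}$. The maximal inequality \cite[Theorem 2.14.1]{VW} gives $\E\sup_\theta|\G_nh_{\theta,t}|\le C_d\sqrt{P(\|X\|>t)}$. Thus the expected supremum of the integral over $(R,\infty)$ tends to zero as $R\to\infty$, uniformly in $n$. It follows that $\cF_1$ is Donsker.
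\end{proof}

\subsection{Proof of Theorem \ref{thm:msw}(2)}
On a subspace $\R^{k+1}\subset\R^d$, each $\theta^*$ is a contraction with nontrivial kernel, so it factors through the orthogonal projection onto a hyperplane. The restriction of $\cF_k$ to this subspace is therefore the class $\cF_k$ of $\R^{k+1}$, and we may assume $d=k+1$.

For a probability measure $\nu$ and $\Theta\subset S_{d,k}$, let $\xi=n^{-1/2}\sum_{i\le n}\epsilon_i\delta_{Y_i}$ with independent $Y_i\sim\nu$, and put
\[
R(\nu,\Theta)=\sup_n\E\sup_{\theta\in\Theta}\ \sup_{g\in Lip_{1,0}(\R^k)}|\xi(g\circ\theta^*)|,\qquad R(\nu)=R(\nu,S_{d,k}).
\]
If $\nu$ has $N$ atoms, the total variation of $\xi$ satisfies $\E|\xi|\le\sqrt N$, so $R(\nu)<\infty$. Let $I$ be an open arc of lines through the origin in the plane $\R^2\times\{0\}$. Let $\Theta_I$ be the set of $\theta$ whose range contains a line of this plane that is not in $I$.

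\begin{lemma}\label{lem:block}
For every such $I$ and every $\delta>0$, there is a finitely supported probability measure $\nu$ on the unit ball with $R(\nu)\ge1/\delta$ and $R(\nu,\Theta_I)\le\delta R(\nu)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:block}}]
After a rotation, $I$ contains the first axis. The lines outside $I$ then have directions $(t,1)$ with $|t|\le T$, for some $T\ge1$. In this proof, $c$ and $C$ depend only on $k$ and $T$.

\medskip
\textbf{Step 1: A set with small projections.}
Fix an integer $q\ge2$. Choose $t_1,\dots,t_q\in[-T,T]$ so that every point of $[-T,T]$ is within $2T/q$ of one of them, and put $t_j=0$ for $j>q$. Let $K$ consist of the points $x$ with $x_1,x_3,\dots,x_{k+1}\in[0,1)$ and
\[
x_2=-\sum_jt_ja_jq^{-j},\qquad\text{where }x_1=\sum_{j\ge1}a_jq^{-j}\text{ in base }q.
\]
Then $K\subset B(0,C)$ and $tx_1+x_2=\sum_j(t-t_j)a_jq^{-j}$. Given $|t|\le T$, take $l\le q$ with $|t-t_l|\le2T/q$. The terms with $j<l$ have at most $q^{l-1}$ possible sums, and the remaining terms contribute at most $4Tq^{-l}$ in absolute value.

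Put $r=q^{-q}$ and let $\theta\in\Theta_I$. The range of $\theta$ contains a direction $(t,1,0,\dots,0)$ with $|t|\le T$. So, in suitable orthonormal coordinates on $\R^k$, the $r$-neighborhood of $\theta^*K$ has one coordinate confined to a set of length at most $10T/q$, and its other coordinates are bounded by $C$. Its volume is therefore at most $C/q$.

\medskip
\textbf{Step 2: Lower bound.}
Let $\nu$ be uniform on the $N=L^k$ points of $K$ whose coordinates $x_1,x_3,\dots,x_{k+1}$ are multiples of $1/L$. Dropping $x_2$ maps $\nu$ to the uniform measure on a grid in $[0,1)^k$. Put $b_N=\sqrt{\log N}$ if $k=2$, and $b_N=N^{1/2-1/k}$ if $k\ge3$. Taking $n=N$, we have
\[
R(\nu)\ge c\,b_N\qquad\text{for large }N.
\]
For $k\ge3$, this follows by giving $g$ the values $\pm1/(2L)$ at the nonzero grid points, according to the sign of $\xi$. Each grid point is sampled exactly once with probability at least $1/e$. For $k=2$, we use the theorem of \cite{AKT} that the expected $W_1$ error of $N$ uniform points in the unit square is at least $c\sqrt{\log N/N}$. Rounding to the grid changes this error by at most $C/\sqrt N$, and symmetrization gives the claim.

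\medskip
\textbf{Step 3: Upper bound.}
Let $\varphi$ be a smooth even probability density supported in the unit ball of $\R^k$, and let $\varphi_s=s^{-k}\varphi(\cdot/s)$. The functions $(g*\varphi_r)\circ\theta^*$ form a bounded subset of the Sobolev space $H^d$ of a fixed ball containing $K$. Point evaluations are uniformly bounded on this Hilbert space. So these functions contribute to $R(\nu,\Theta_I)$ at most a constant $C_q$ that does not depend on $N$. The differences $g-g*\varphi_r$ contribute at most $\sup_n\E\sup_{\theta\in\Theta_I}Y(\theta)$, where
\[
Y(\theta)=\sup\{|\xi(h\circ\theta^*)|:\ |h|\le r,\ h\text{ is 2-Lipschitz}\}.
\]

Fix $\theta\in\Theta_I$ and put $\xi'=\theta^*_\#\xi$. Multiplying $h$ by $(1-\operatorname{dist}(\cdot,\theta^*K)/r)_+$ does not change $\xi'(h)$. The product is 3-Lipschitz, and by Step 1 its $H^1(\R^k)$ norm is at most $Cq^{-1/2}$. Comparing it with its convolution with $\varphi_s$ gives
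\[
Y(\theta)\le3s|\xi|+Cq^{-1/2}\|\xi'*\varphi_s\|_{H^{-1}}.
\]
The Fourier transform of $\xi'$ has second moment one at every frequency, so
\[
\E\|\xi'*\varphi_s\|_{H^{-1}}^2\le C\int\frac{|\widehat\varphi(su)|^2}{1+|u|^2}\,du .
\]
For $s\le1/2$ this is at most $C\log(1/s)$ when $k=2$, and at most $Cs^{2-k}$ when $k\ge3$. With $s=(qN)^{-1/k}$ and $N$ large, we get $\E Y(\theta)\le Cq^{-1/k}b_N$ for all $n$.

By the bounded differences inequality, $Y(\theta)-\E Y(\theta)$ is sub-Gaussian with variance proxy $r^2$. Also $|Y(\theta)-Y(\theta')|\le C|\xi|\,\|\theta-\theta'\|$. A $1/N$-net of $\Theta_I$ with at most $N^C$ points now gives
\[
R(\nu,\Theta_I)\le Cq^{-1/k}b_N+Cr\sqrt{\log N}+C_q\le Cq^{-1/k}b_N+C_q .
\]
Choose $q$ large and then $N$ large. Finally, dilate by $1/C$ to bring $K$ into the unit ball. This multiplies $R(\nu)$ and $R(\nu,\Theta_I)$ by the same fixed factor.
\end{proof}

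\begin{proof}[\textbf{Proof of Theorem \ref{thm:msw}(2)}]
Take disjoint open arcs $I_1,I_2,\dots$, and let $\nu_j$ be given by Lemma \ref{lem:block} for $I_j$ and $\delta=2^{-j}$. Put $m_j=R(\nu_j)^{-2}\le4^{-j}$ and
\[
\mu=\sum_{j\ge1}m_j\nu_j+\Big(1-\sum_{j\ge1}m_j\Big)\delta_0 .
\]
Let $J_i$ be the label of the component from which $X_i$ is drawn, and set
\[
\xi_j=n^{-1/2}\sum_{i\le n}\epsilon_i1_{J_i=j}\,\delta_{X_i},\qquad V_j=\|\xi_j\|_{\cF_k}.
\]
Let $V_j'$ be the same supremum restricted to $\theta\in\Theta_{I_j}$. Conditioning on the labels and using Jensen's inequality, we obtain $\E V_j\le\sqrt{m_j}R(\nu_j)=1$ and $\E V_j'\le2^{-j}$. The functions in $\cF_k$ are bounded by one on the unit ball, so the Efron--Stein inequality gives $\operatorname{Var}V_j\le2m_j$. Thus
\[
\E\sup_jV_j\le1+\Big(\sum_j2m_j\Big)^{1/2}\le2 .
\]
The range of each $\theta$ is a hyperplane, so it contains a line of $\R^2\times\{0\}$. Hence $\theta\in\Theta_{I_j}$ for all $j$ with at most one exception. It follows that
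\[
\Big\|\sum_j\xi_j\Big\|_{\cF_k}\le\sup_jV_j+\sum_jV_j'.
\]
The atom at the origin contributes nothing, so symmetrization gives $\sqrt n\,\E\,MSW_{1,k}(\mu_n,\mu)\le6$.

We now show that $\cF_k$ is not Donsker. Let $l_j$ be a sample size that attains at least half of the supremum defining $R(\nu_j)$, and put $n_j=\lceil l_j/m_j\rceil\ge4^j$. When $n=n_j$, at least $l_j$ labels equal $j$ with probability at least $1/2$. For this $n$,
\[
\E V_j\ge\frac{\sqrt{l_j}\,R(\nu_j)}{4\sqrt{n_j}}\ge\frac16 .
\]
For $\delta>0$, the class $\cF_k$ has a finite $\delta$-net for the uniform norm on the unit ball, say of size $N_\delta$. Let $\cF(\delta)$ consist of the differences of two members of $\cF_k$ at uniform distance at most $\delta$. Then
\[
\frac16\le\E\Big\|n_j^{-1/2}\sum_{i\le n_j}\epsilon_i\delta_{X_i}\Big\|_{\cF(\delta)}+N_\delta\sqrt{m_j}.
\]
The last term tends to zero as $j\to\infty$. If $\cF_k$ were Donsker, asymptotic equicontinuity in mean \cite[Section 2.3]{VW} would make the upper limit of the other term tend to zero with $\delta$. This is a contradiction.
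\end{proof}

\subsection{Proof of Proposition \ref{prop:test}}
\begin{proof}
(1) By Theorems \ref{thm:main} and \ref{thm:msw}, $\cF$ is Donsker with a square integrable envelope under both measures. By \cite[Theorem 3.7.7]{VW}, almost surely the bootstrap statistic converges conditionally in distribution to $\|G_H\|_{\cF}$, where $H$ is the limiting pooled measure. Under $H_0$ the statistic $D_{m,n}$ has the same limit. The norm of a nonzero tight centered Gaussian element has a continuous distribution function, which gives the level. If $\mu=\nu$ is a point mass, the test never rejects. If $\mu\ne\nu$, then $D_{m,n}\to\infty$ in probability while $c_{m,n}$ stays bounded.

(2) By Theorem \ref{thm:main}, the directional differentiability of the supremum \cite[Theorem 2.1]{CCR} and the delta method, the limit is
\[
\lim_{\delta\downarrow0}\,\sup\{G_\mu(f):\ f\in\cL,\ (\mu-\nu)f\ge W_1(\mu,\nu)-\delta\}.
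\]
The class $\cL$ is sequentially compact for pointwise convergence, which on $\cL$ implies convergence in $L^2(\mu)$ and $L^1(\nu)$. The tight version of $G_\mu$ has $L^2(\mu)$-continuous paths. So this limit equals the stated maximum.
\end{proof}

\end{document}
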